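# POLYNOMIAL SIZE APPROXIMATIONS OF DISTRIBUTIONALLY ROBUST CHANCE CONSTRAINTS CAN REQUIRE MATRIX INEQUALITIES OF NEARLY FULL ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear distributionally robust chance constraint in $k$ random variables with known mean, when the covariance matrix is known only through bounds on some entries. The constraint has an exact form with one linear matrix inequality (LMI) of order $k+1$. We determine, up to a factor $k^{o(1)}$, how far this order can be lowered by safe approximations of polynomial size that lose only a factor $k^{o(1)}$ in the worst case standard deviation. For every $2\le d\le k+1$, there is a safe approximation with $O(k^4)$ LMIs of order at most $d$ that loses at most $\sqrt{k/(d-1)}$. Conversely, for fixed $a>0$, $0<\eta<1$ and large $k$, we construct data for which every safe approximation with $k^a$ LMIs of order $k^{1-\eta}$ loses a factor $k^{c}$, where $c=c(a,\eta)>0$. This holds even if the approximation depends on the data and uses auxiliary variables. We also show that the order needed for exact forms, in the worst case over the bounds, is polynomially related to the treewidth of the graph of constrained entries.

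## 1. Introduction.

A distributionally robust chance constrained problem (DRCCP) requires a random inequality to hold with high probability under every distribution consistent with the available information. Such a model is useful when it has a deterministic form that solvers can handle. For conic forms, the order of the largest LMI is a main obstacle, since many small LMIs are usually much cheaper than one large LMI.

For a known mean and covariance, El Ghaoui et al. [11] and Calafiore and El Ghaoui [6] obtained a second order cone constraint, which can be written with LMIs of order two. Zhang et al. [23] did the same for the moment set of Delage and Ye [9]. For entrywise covariance bounds, Lobo and Boyd [19] and El Ghaoui et al. [11] used an LMI of order about $k$, the dimension of the random vector. Ding, Huang and Xiao [10] treated arbitrary convex compact sets of means and covariances. They reduced the tractability of DRCCP to that of the support function of a matrix set at rank one matrices, and left open the problem of finding further tractable cases. Calculi for support functions were developed by Ben-Tal et al. [3] and Marandi et al. [20].

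On the other hand, some limits of small LMIs are known. Fawzi [13] and Averkov [1] bounded the order of exact representations from below. Braun et al. [5] and Fawzi [14] gave spectrahedra with no small polyhedral approximation. Song and Parrilo [22] showed that polynomially many LMIs of order $o(n/\log^2 n)$ cannot approximate the semidefinite cone of order $n$ within a constant factor. This order is below the square root of the dimension of the cone, and they noted that approximations adapted to the problem data might do better. Lee et al. [18], Kothari and Lin [17] and the preprint [24] bounded the total size of semidefinite relaxations of combinatorial problems.

These results leave open the following question about the model of [10]: if the covariance data are known in advance and some conservatism is accepted, can one large LMI be replaced by polynomially many much smaller ones? A bound on total size cannot answer it, because the replacement may be far larger than the exact form. A dimension count does not answer it either, because one LMI of order $2\sqrt k$ already has more entries than the constraint has coefficients.

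We show that, in the worst case, the answer is negative for every order $k^{1-\eta}$ with fixed $\eta>0$. In Section 2, we give the approximation with loss $\sqrt{k/(d-1)}$. In Section 3, we prove the lower bound, which is our main result. Together they show that a loss $k^{o(1)}$ can be guaranteed at polynomial size if and only if LMIs of order $k^{1-o(1)}$ are allowed. In Section 4, we characterize the patterns of information that always admit exact forms with LMIs of bounded order. Section 5 concludes.

## 2. DRCCP under linear covariance information.

Consider the problem

$$\min\ c^Tx\quad\text{s.t.}\quad \inf_{\mathbb P\in\mathcal P}\mathbb P\big(w_0(x)+w(x)^T\xi\le0\big)\ge1-\varepsilon,\quad x\in X. \tag{1}$$

Here $\xi\in\mathbb R^k$, $0<\varepsilon<1$, and $w_0,w$ are affine. The set $\mathcal P$ consists of all distributions with mean in $\mathcal U_\mu$ and covariance in $\mathcal U$, two nonempty convex compact sets. Write $\delta^*$ for the support function, and put

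$$\sigma(w)=\sigma_{\mathcal U}(w)=\sqrt{\delta^*(ww^T|\mathcal U)}=\max_{\Sigma\in\mathcal U}\sqrt{w^T\Sigma w},\qquad \kappa=\sqrt{\frac{1-\varepsilon}{\varepsilon}}.$$

By the sharp one-sided Chebyshev inequality, the chance constraint is equivalent to

$$w_0+\delta^*(w|\mathcal U_\mu)+\kappa\,\sigma(w)\le0; \tag{2}$$

see [10, 11]. We therefore study the cone $\{(w,t):\sigma(w)\le t\}$. When $\mathcal U_\mu=\{0\}$, the substitution $t=-w_0/\kappa$ identifies it with the set of feasible coefficients $(w_0,w)$.

**Definition 2.1.** An *$(N,d)$-formulation* is a set $Q\subset\mathbb R^k\times\mathbb R$ that is the projection of the solution set of at most $N$ LMIs of order at most $d$ and any number of linear equations. It is *safe* if $(w,t)\in Q$ implies $\sigma(w)\le t$. It has *loss $\alpha$* if $\alpha\sigma(w)\le t$ implies $(w,t)\in Q$. It is *exact* if it is safe and has loss $1$.

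Linear inequalities count as LMIs of order one. The coefficients of a formulation may depend on $\mathcal U$ in any way.

In this section we suppose that

$$\mathcal U=\{\Sigma\succeq0:\ \operatorname{tr}(C_j\Sigma)\le b_j,\ j=1,\dots,J\}. \tag{3}$$

**Theorem 2.2.** *Let the set (3) be nonempty and compact, and let $2\le d\le k+1$. Then it has a safe $(k^4+J+3,\,d)$-formulation with loss $\sqrt{k/(d-1)}$.*

*Proof.* The range of a relative interior point of $\mathcal U$ contains the range of every member. Restricting to this subspace, and lowering $d$ if necessary, we may assume that $\mathcal U$ contains a positive definite matrix. Choose coordinates in which the member of largest determinant is $I$. The first order optimality condition gives

$$I\in\mathcal U,\qquad \operatorname{tr}\Sigma\le k\quad\text{for all }\Sigma\in\mathcal U. \tag{4}$$

The case $k\le1$ is trivial. Put $r=d-1$, and let $P$ be a uniformly random orthogonal projection of rank $r$. By orthogonal invariance, there are $\beta_1,\beta_2$ such that

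$$\mathbb E[P\Lambda P]=\beta_1\Lambda+\beta_2(\operatorname{tr}\Lambda)I\quad\text{for all symmetric }\Lambda. \tag{5}$$

Taking $\Lambda=I$ gives $\beta_1+k\beta_2=r/k$. Taking $\Lambda=e_1e_1^T$ gives $\beta_2=\mathbb EP_{12}^2\ge0$ and $\beta_1=\mathbb EP_{11}^2-\mathbb EP_{12}^2$. Since $2P_{12}^2\le P_{11}^2+P_{22}^2$, also $\beta_1\ge0$. By Carathéodory's theorem, (5) remains true for a distribution on at most $k^4+1$ projections $V_lV_l^T$, with $V_l\in\mathbb R^{k\times r}$ and probabilities $p_l$.

Let $Q$ consist of the pairs $(w,t)$ for which the following system is solvable:

$$\begin{gathered}
\begin{pmatrix}\Lambda_l&u_l\\u_l^T&v_l\end{pmatrix}\succeq0\ \ \text{for all }l,\qquad \lambda\ge0,\qquad\theta\ge0,\qquad \sum_lV_lu_l=w,\\
\sum_lV_l\Lambda_lV_l^T=\sum_j\lambda_jC_j+\theta I,\qquad b^T\lambda+k\theta+\sum_lv_l\le2t.
\end{gathered} \tag{6}$$

Given a solution, put $\Lambda=\sum_lV_l\Lambda_lV_l^T$ and $v=\sum_lv_l$. The LMIs imply $\Lambda\succeq0$, $v\ge0$ and $ww^T\preceq v\Lambda$. For $\Sigma\in\mathcal U$, (4) gives $0\le\operatorname{tr}(\Lambda\Sigma)\le b^T\lambda+k\theta$. Hence

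$$\sqrt{w^T\Sigma w}\le\sqrt{v(b^T\lambda+k\theta)}\le t,$$

and $Q$ is safe.

For the loss, it suffices by homogeneity to consider $\sigma(w)=1$. Since $I\in\mathcal U$, conic duality gives $\lambda'\ge0$ with $b^T\lambda'=1$ and $\Lambda':=\sum_j\lambda'_jC_j\succeq ww^T$. Moreover, $\operatorname{tr}\Lambda'\le b^T\lambda'=1$. With $\alpha=\sqrt{k/r}$, set

$$\Lambda_l=\alpha^3p_lV_l^T\Lambda'V_l,\quad u_l=\alpha^2p_lV_l^Tw,\quad v_l=\alpha p_l,\quad \lambda=\alpha^3\beta_1\lambda',\quad\theta=\alpha^3\beta_2\operatorname{tr}\Lambda'.$$

The LMIs in (6) hold because $\Lambda'\succeq ww^T$, and the equations follow from (5). The left side of the last inequality is at most $\alpha^3(\beta_1+k\beta_2)+\alpha=2\alpha$. Thus $(w,t)\in Q$ for all $t\ge\alpha$. $\square$

**Remark 2.1.** For $d=k+1$, the formulation is exact, as in [11]. For $d=2$, it is a second order cone program with the factor $\sqrt k$ of John's ellipsoid theorem. The normalization (4) is John's, and averaging over subspaces is the invariant version of averaging over principal submatrices; compare [4, 22].

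## 3. DRCCP under entrywise covariance information.

Given a graph on $\{1,\dots,k\}$, called the *pattern*, a *box set* is a nonempty set

$$\mathcal U=\{\Sigma\succeq0:\ \underline\Sigma_{ij}\le\Sigma_{ij}\le\overline\Sigma_{ij}\ \text{ whenever } i=j\text{ or }ij\text{ is an edge}\}. \tag{7}$$

It has the form (3) with $J\le k(k+1)$. We often regard $\Sigma$ as the Gram matrix of vectors $\zeta_1,\dots,\zeta_k$. Then $\sigma(w)$ is the largest value of $\|\sum_iw_i\zeta_i\|$ allowed by the bounds.

We need three lemmas. The first is the duality behind the factorization theorem of Gouveia et al. [15].

**Lemma 3.1.** *Let $\hat Q\ne\emptyset$ be the solution set of LMIs $M_1\succeq0,\dots,M_N\succeq0$ and linear equations. An affine function $f$ is nonnegative on $\hat Q$ if and only if there are $A_0\ge0$ and $A_j\succeq0$ such that $f=A_0+\sum_j\operatorname{tr}(A_jM_j)$ on the affine hull of $\hat Q$.*

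*Proof.* Sufficiency is clear. For necessity, fix a relative interior point of $\hat Q$. On the affine hull, the range of $M_j$ lies in its range at this point. Restrict the variables to the affine hull and compress each $M_j$ to this range. The new system describes $\hat Q$ and is strictly feasible, so conic duality applies. $\square$

The second lemma shows that, against suitable tests, one LMI of order $d$ behaves like a sum of squares of low degree polynomials in not many more than $d$ variables.

Let $\Omega$ be a finite set, let $y$ be uniform on $\{\pm1\}^\Omega$, and write $y_S=\prod_{v\in S}y_v$. Let $\varphi$ be an independent random element with finitely many values, each of positive probability. Fix integers $s\ge72$ and $L,d\ge1$, and a number $\rho>0$. Suppose that each $\varphi$ comes with a set $Y_\varphi\subset\Omega$ and a function $\Psi_\varphi(y)$ of the coordinates in $Y_\varphi$, where

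$$|Y_\varphi|\le s,\qquad|\Psi_\varphi|\le s.$$

Call $H\subset\Omega$ *harmless for $\varphi$* if $\mathbb E_y[\Psi_\varphi f^2]\ge0$ for every linear combination $f$ of monomials $y_S$ with

$$S\cap Y_\varphi\subset H,\qquad|S\cap Y_\varphi|\le L. \tag{8}$$

We use the following conditions.

**(C1)** Every fixed $H$ with $|H|\le s^7d$ is harmless for $\varphi$ with probability at least $1-\rho$.

**(C2)** Every fixed $S$ with $|S|\le s^3$ satisfies $\mathbb P(|S\cap Y_\varphi|>L)\le\rho$.

**Lemma 3.2.** *Assume (C1) and (C2). Let $F(y,\varphi)=\operatorname{tr}(A(y)B_\varphi)$, where $A(y)$ and $B_\varphi$ are positive semidefinite of order at most $d$. Then*

$$\mathbb E\big[(1+\Psi_\varphi(y))F(y,\varphi)\big]\ge-2s^4d\,(\rho+e^{-s/2})\max F.$$

The use of signed test functions and of low degree matrix polynomials is due to Lee et al. [18]. The additional idea here is to attach to each LMI its own set $H$ of heavy coordinates. This separates the order of the LMIs from their number.

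*Proof.* We may assume that $\max F=1$. Restrict to the range of $\bar B=\mathbb EB_\varphi$, and replace $A$ and $B_\varphi$ by $\bar B^{1/2}A\bar B^{1/2}$ and $\bar B^{-1/2}B_\varphi\bar B^{-1/2}$. This preserves $F$ and gives

$$\mathbb EB_\varphi=I,\qquad\operatorname{tr}A(y)=\mathbb E_\varphi F(y,\varphi)\le1.$$

Define

$$H=\big\{v\in\Omega:\ \mathbb E[1_{\{v\in Y_\varphi\}}\operatorname{tr}B_\varphi]>s^{-6}\big\}.$$

These expectations sum to at most $sd$ over all $v$, so $|H|\le s^7d$. Call $\varphi$ *good* if $H$ is harmless for it and $\operatorname{tr}B_\varphi\le1/(s^3\rho)$. By (C1) and Markov's inequality,

$$\mathbb P(\varphi\text{ is not good})\le\rho+s^3d\rho. \tag{9}$$

Put $\tilde B_\varphi=B_\varphi$ for good $\varphi$, and $\tilde B_\varphi=0$ otherwise. The matrix function

$$M(y)=\mathbb E_\varphi[\Psi_\varphi(y)\tilde B_\varphi]$$

has degree at most $s$ in $y$ and satisfies $-sI\preceq M(y)\preceq sI$. We shall show that $M(y)\succeq-I$ for nearly all $y$.

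For matrix functions, write $\|R\|^2=\mathbb E_y\|R(y)\|_F^2$. We first claim that

$$\mathbb E_y\operatorname{tr}(R^TMR)\ge-\tfrac12\|R\|^2\quad\text{whenever }R=\sum_{|S|\le s^3}R_S\,y_S. \tag{10}$$

For each $\varphi$, split $R=R'_\varphi+R''_\varphi$, where $R'_\varphi$ collects the monomials satisfying (8). Put $h_\varphi=\|\tilde B_\varphi^{1/2}R\|$ and $e_\varphi=\|\tilde B_\varphi^{1/2}R''_\varphi\|$. By Parseval's identity, both $e_\varphi$ and $\|\tilde B_\varphi^{1/2}R'_\varphi\|$ are at most $h_\varphi$. Harmlessness, applied to each matrix entry, gives $\mathbb E_y[\Psi_\varphi\|\tilde B_\varphi^{1/2}R'_\varphi\|_F^2]\ge0$. Expanding the square, we obtain

$$\mathbb E_y\big[\Psi_\varphi\|\tilde B_\varphi^{1/2}R\|_F^2\big]\ge-3s\,e_\varphi h_\varphi. \tag{11}$$

If $S$ violates (8), then $Y_\varphi$ contains a point of $S\setminus H$, or $|S\cap Y_\varphi|>L$. For $|S|\le s^3$, the definition of $H$ and (C2) therefore give

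$$\operatorname{tr}\mathbb E_\varphi\big[1_{\{S\text{ violates (8)}\}}\tilde B_\varphi\big]\le s^3s^{-6}+\frac{\rho}{s^3\rho}=2s^{-3}.$$

The matrix here is positive semidefinite, so its operator norm obeys the same bound. By Parseval's identity, $\mathbb Ee_\varphi^2\le2s^{-3}\|R\|^2$. Also $\mathbb Eh_\varphi^2\le\|R\|^2$, because $\mathbb E\tilde B_\varphi\preceq I$. Averaging (11) and using the Cauchy–Schwarz inequality proves (10), since $3\sqrt{2/s}\le1/2$.

Now let $T=I-M/s\succeq0$ and $p=s^2$. The function $R=T^p$ has degree at most $s^3$, and (10) becomes

$$\mathbb E\operatorname{tr}T^{2p+1}\le\Big(1+\frac1{2s}\Big)\mathbb E\operatorname{tr}T^{2p}.$$

Let $\theta\ge0$ be a uniformly chosen eigenvalue of $T(y)$. Jensen's inequality gives $(\mathbb E\theta^{2p})^{1+1/(2p)}\le\mathbb E\theta^{2p+1}$, and hence $\mathbb E\theta^{2p}\le(1+\frac1{2s})^{2p}$. If $M(y)\not\succeq-I$, then $T(y)$ has an eigenvalue above $1+1/s$. By Markov's inequality,

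$$\mathbb P\big(M(y)\not\succeq-I\big)\le d\left(\frac{1+1/(2s)}{1+1/s}\right)^{2p}\le d\Big(1-\frac1{4s}\Big)^{2s^2}\le de^{-s/2}.$$

The good values of $\varphi$ thus contribute

$$\mathbb E_y\operatorname{tr}(A(y)M(y))\ge-\mathbb E\operatorname{tr}A-sde^{-s/2}=-\mathbb EF-sde^{-s/2}$$

to $\mathbb E[\Psi_\varphi F]$. By (9), the other values contribute at least $-2s^4d\rho$. $\square$

The third lemma supplies the tests. It hides a small graph $G$ at a random place in a large graph $\mathcal G$. The dimension $k$ will be comparable to the number of edges of $\mathcal G$, so $\mathcal G$ must be sparse. The images of adjacent vertices are therefore strongly dependent. We arrange that this dependence disappears after a bounded number of steps.

**Lemma 3.3.** *Fix integers $r\ge1$ and $L\ge3$, and put $g=64rL^2$. For a sufficiently large prime $q$, let*

$$D=\lfloor q^{1/(g+2)}\rfloor,\qquad s=q^{2L(rg+2)},\qquad m=s^8.$$

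*There exist a $D$-regular bipartite graph $G$ on $\nu\le s$ vertices with edge signs $\chi$, a bipartite graph $\mathcal G$ on a vertex set $\Omega$, a random injective homomorphism $\varphi:G\to\mathcal G$ preserving the two sides, and a function $\psi$ on $\{\pm1\}^{V(G)}$, with the following properties.*

*(i) The signed adjacency matrix of $G$ has norm at most $2\sqrt D$. The numbers of vertices and edges of $\mathcal G$ are at most $s^2m^{r+3}$.*

*(ii) For uniform $z\in\{\pm1\}^{V(G)}$, we have $|\psi|\le s$, $\mathbb E\psi(z)=1$, and $\mathbb E[\psi(z)\chi_{uu'}z_uz_{u'}]\ge D^{-1/4}/\pi$ for every edge $uu'$.*

*(iii) The sets $Y_\varphi=\varphi(V(G))$ and the functions $\Psi_\varphi(y)=\psi(y\circ\varphi)$ satisfy (C1) and (C2) with $d=m^{r-1}$ and $\rho=m^{-L/2}$.*

*Proof.* *Step 1: the two graphs.* Erdős and Sachs [12] constructed $D$-regular graphs of girth greater than $g$ on $O(D^{g})$ vertices. Taking the bipartite double cover, we get such a bipartite graph $G_0$ with at most $D^{g+2}\le q$ edges. Assign distinct elements $a_e\in\mathbb F_q$ to its edges, and put

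$$\gamma_e=(1,a_e,\dots,a_e^{r-1})^T,\qquad\gamma'_e=(1,a_e,\dots,a_e^{g-1})^T.$$

Any $r$ of the vectors $\gamma_e$, and any $g$ of the vectors $\gamma'_e$, are linearly independent.

The vertices of $G$ are the pairs $(v,Z)$ with $v\in V(G_0)$ and $Z\in\mathbb F_q^{r\times g}$. For each edge $e$ of $G_0$ with left end $v$ and right end $v'$, join $(v,Z)$ to $(v',Z+\gamma_e\gamma_e'^T)$. We say that this edge lies over $e$. Since $G$ covers $G_0$, it is bipartite and $D$-regular, with girth greater than $g$. It has $\nu\le q^{rg+1}$ vertices, so $(\nu+1)^{2L}\le s$. Marcus et al. [21] proved that every $D$-regular bipartite graph has a signing of norm at most $2\sqrt{D-1}$. Let $\chi$ be one.

Let $\mathbb F\supset\mathbb F_q$ be the field with $m$ elements, and put $\Omega=V(G)\times\mathbb F^r\times\mathbb F$. In $\mathcal G$, join $(u,p,\ell)$ to $(u',p',\ell')$ when $uu'$ is an edge of $G$ lying over some $e$ and $p'-p\in\mathbb F\gamma_e$. This graph has $\nu m^{r+1}$ vertices and $(\nu D/2)m^{r+3}$ edges, which proves (i).

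Choose $\omega_0\in\mathbb F^r$, $\omega\in\mathbb F^g$ and labels $\ell_u\in\mathbb F$ uniformly and independently. For $u=(v,Z)$, set

$$p_u=\omega_0+Z\omega,\qquad\varphi(u)=(u,p_u,\ell_u).$$

Along an edge over $e$, the position $p_u$ changes by $\pm(\gamma_e'^T\omega)\gamma_e$. Thus $\varphi$ is an injective homomorphism.

*Step 2: independence.* Call a set of $L$ vertices of $G$ *separated* if it lies in a ball of radius $16rL$ and its members are at pairwise distance at least $2r$. We claim that the positions of a separated set $u_1,\dots,u_L$ are independent and uniform.

Joining these vertices to the center of the ball gives a tree with at most $16rL^2\le g$ edges. Since $G_0$ has girth greater than $g$, the tree projects injectively to $G_0$. Hence the numbers $\gamma_e'^T\omega$ on its edges, together with $p_{u_1}$, are independent and uniform.

Root the tree at $u_1$, and let $u_i$ be a deepest member of the set. None of the last $r$ edges on the path to $u_i$ lies on the path to another member $u_j$, for otherwise $\operatorname{dist}(u_i,u_j)\le2r-2$. The vectors $\gamma_e$ on these $r$ edges form a basis of $\mathbb F^r$. Therefore $p_{u_i}$ is uniform and independent of the positions of the other members. Remove $u_i$ from the set and repeat.

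Call $W\subset V(G)$ *thin* if it contains no separated set. For fixed $H\subset\Omega$, let $h_u$ be the number of its elements with first coordinate $u$. The claim and a union bound give

$$\mathbb P\big(\varphi^{-1}(H)\text{ is not thin}\big)\le\sum_{U\text{ separated}}\ \prod_{u\in U}\frac{h_u}{m^{r+1}}\le\left(\frac{|H|}{m^{r+1}}\right)^L. \tag{12}$$

*Step 3: local distributions.* We follow the local Gaussian construction of Charikar et al. [7]. Put $\lambda=D^{-1/4}$, and define a symmetric matrix $\Gamma$ by $\Gamma_{uu}=1$ and

$$\Gamma_{uu'}=\frac12\prod_{e\text{ on the shortest path from }u\text{ to }u'}\lambda\chi_e\qquad\text{if }1\le\operatorname{dist}(u,u')\le8r.$$

All other entries are zero. We claim that the principal submatrix $\Gamma_W$ is positive semidefinite for every thin $W$.

Link two members of $W$ when their distance is at most $8r$, and call the resulting components clusters. Then $\Gamma_W$ is block diagonal over the clusters. Fix a cluster $W'$ and $u_0\in W'$.

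The cluster lies in the ball of radius $16rL$ about $u_0$. Otherwise a chain of links leaving the ball would contain, for each $i=0,\dots,L-1$, a vertex whose distance from $u_0$ is in $[16ri,16ri+8r)$. These vertices would form a separated set. Consequently, a maximal subset of $W'$ with pairwise distances at least $2r$ has fewer than $L$ members. The balls of radius $2r-1$ about them cover $W'$, so $|W'|\le LD^{2r}$.

By the girth bound, the ball about $u_0$ is a tree whose distances agree with those in $G$. On this tree, let $K_{uu'}$ be the product of $\lambda\chi_e$ along the path from $u$ to $u'$. Then $K\succeq0$: it is the covariance of signs generated from a uniform root sign by multiplying with independent edge signs of means $\lambda\chi_e$. On $W'$,

$$2\Gamma_{W'}=I+K_{W'}-K',$$

where $K'$ retains the entries of $K_{W'}$ at distance greater than $8r$. Its norm is at most $LD^{2r}\lambda^{8r+1}=L\lambda$, which is at most $1$ for large $q$. This proves the claim.

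For thin $U$, put $c_U=\mathbb E\prod_{u\in U}\operatorname{sign}(X_u)$, where $X$ is centered Gaussian with covariance $\Gamma_U$. Define

$$\psi(z)=\sum_{U\text{ thin},\ |U|\le2L}c_U\,z_U.$$

Then $\mathbb E\psi=1$ and $|\psi|\le(\nu+1)^{2L}\le s$. Every pair is thin, because $L\ge3$. For an edge $uu'$,

$$\chi_{uu'}c_{\{u,u'\}}=\frac2\pi\arcsin\frac\lambda2\ge\frac\lambda\pi.$$

This proves (ii).

*Step 4: the conditions.* Let $W$ be thin, and let $f$ be a polynomial of degree at most $L$ in the variables $z_u$, $u\in W$. All subsets of $W$ are thin, so

$$\mathbb E[\psi f^2]=\mathbb E[f(\operatorname{sign}X)^2]\ge0,$$

where $X$ is centered Gaussian with covariance $\Gamma_W$. Conditioning on the coordinates outside $Y_\varphi$ shows that $H$ is harmless whenever $\varphi^{-1}(H)$ is thin. For $|H|\le s^7m^{r-1}$, the bound (12) is at most $m^{-L}$. This gives (C1).

Finally, by the independence of the labels $\ell_u$, any $L+1$ given points of $\Omega$ all belong to $Y_\varphi$ with probability at most $m^{-L-1}$. The probability in (C2) is therefore at most $(s^3/m)^{L+1}\le m^{-L/2}$. $\square$

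We can now prove the main result.

**Theorem 3.4.** *For all $a>0$ and $0<\eta<1$, there is $c>0$ with the following property. For every sufficiently large $k$, there is a box set $\mathcal U$ of order $k$ that has no safe $(k^a,k^{1-\eta})$-formulation with loss $k^c$. Each entry of the covariance matrix is either unconstrained or prescribed to be $0$, $1$ or $2$.*

*Proof.* Fix integers $r\ge6/\eta$ and $L>2(a(r+5)+r)$. For large $k$, Bertrand's postulate provides a prime $q$ for which the number $m$ in Lemma 3.3 satisfies $m^{r+4}\le k\le m^{r+5}$. Then

$$k^{1-\eta}\le m^{r-1},\qquad k^a\le m^{a(r+5)}. \tag{13}$$

*The box set.* Take a vector $\zeta_v$ for each left vertex $v$ of $\mathcal G$, and two vectors $\zeta^+_{vv'},\zeta^-_{vv'}$ for each edge with left end $v$ and right end $v'$. Prescribe

$$\|\zeta_v\|^2=2,\qquad\|\zeta^\pm_{vv'}\|^2=1,\qquad\langle\zeta_v,\zeta^\pm_{vv'}\rangle=1,\qquad\langle\zeta^+_{vv'},\zeta^-_{\tilde vv'}\rangle=0. \tag{14}$$

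The last condition is imposed for all neighbors $v,\tilde v$ of $v'$, including $v=\tilde v$. Gram conditions of this kind also describe quantum queries [2]. There are at most $3s^2m^{r+3}\le k$ vectors. We reach exactly $k$ by adding unit vectors with no other constraints.

For $y\in\{\pm1\}^\Omega$, let $z(y)\in\mathbb R^k$ have entry $y_v$ at $\zeta_v$, entry $y_v(1\pm y_{v'})/2$ at $\zeta^\pm_{vv'}$, and zeros at the added coordinates. The matrix

$$z(y)z(y)^T+z(-y)z(-y)^T$$

satisfies (14). After adding an identity block on the added coordinates, it belongs to $\mathcal U$. Hence $\mathcal U\ne\emptyset$, and

$$w^Tz(y)\le\sigma(w)\quad\text{for all }w\text{ and }y. \tag{15}$$

*The test vectors.* For each $\varphi$ and each edge $uu'$ of $G$ with left end $u$, let $w_\varphi$ have entry $\pm2\chi_{uu'}/(\nu D)$ at $\zeta^\pm_{\varphi(u)\varphi(u')}$. Its other entries are zero. Then

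$$f_\varphi(y):=w_\varphi^Tz(y)=\frac2{\nu D}\sum_{uu'\in E(G)}\chi_{uu'}\,y_{\varphi(u)}y_{\varphi(u')}.$$

Consider any vectors satisfying (14). Expanding the squared norm shows that $\zeta_v=\zeta^+_{vv'}+\zeta^-_{vv'}$. For a right vertex $u'$, the two vectors

$$\Theta^\pm_{u'}=\sum_{u\sim u'}\chi_{uu'}\zeta^\pm_{\varphi(u)\varphi(u')}$$

are orthogonal, so their sum and their difference have the same norm. By the Cauchy–Schwarz inequality and Lemma 3.3(i),

$$\sum_{u'}\|\Theta^+_{u'}-\Theta^-_{u'}\|=\sum_{u'}\Big\|\sum_{u\sim u'}\chi_{uu'}\zeta_{\varphi(u)}\Big\|\le\sqrt{\nu/2}\cdot2\sqrt D\cdot\sqrt\nu.$$

It follows that

$$\sigma(w_\varphi)\le\sqrt{8/D}<3/\sqrt D. \tag{16}$$

*The lower bound.* Let $Q$ be a safe $(N,k^{1-\eta})$-formulation with $N\le k^a$ and loss $\alpha$. Put $\beta=3\alpha/\sqrt D$. By (16), every pair $(w_\varphi,\beta)$ belongs to $Q$. Fix auxiliary variables for each such pair.

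By (15), the affine function $t-w^Tz(y)$ is nonnegative on $Q$ for every $y$. Apply Lemma 3.1 and evaluate at the chosen points. This gives

$$\beta-f_\varphi(y)=\sum_{j=0}^NF_j(y,\varphi),\qquad F_j(y,\varphi)=\operatorname{tr}\big(A_j(y)B_{j,\varphi}\big), \tag{17}$$

with positive semidefinite factors of order at most $m^{r-1}$. Reversing the signs of $y$ on the right side of $\mathcal G$ negates $f_\varphi$. Hence $|f_\varphi|\le\beta$, and so $0\le F_j\le2\beta$.

Multiply (17) by $1+\Psi_\varphi(y)$ and take expectations. Since $\mathbb E_yf_\varphi=0$, Lemma 3.3(ii) bounds the left side above by $2\beta-D^{-1/4}/\pi$. By Lemmas 3.2 and 3.3(iii) and by (13), the right side is at least

$$-8\beta\,m^{a(r+5)+r}\big(m^{-L/2}+e^{-s/2}\big).$$

By the choice of $L$, this is at least $-\beta$ for large $k$. Thus $3\beta\ge D^{-1/4}/\pi$, that is,

$$\alpha\ge\frac{D^{1/4}}{9\pi}.$$

Since $k$ is at most a fixed power of $D$, the right side exceeds $k^c$ for some $c=c(a,\eta)>0$ and all large $k$. $\square$

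**Corollary 3.5.** *For a sequence of integers $d(k)\ge2$, the following statements are equivalent.*

*(i) There are a constant $a$ and a sequence $\alpha(k)=k^{o(1)}$ such that, for large $k$, every box set of order $k$ has a safe $(k^a,d(k))$-formulation with loss $\alpha(k)$.*

*(ii) $d(k)\ge k^{1-o(1)}$.*

*Proof.* Theorem 2.2 shows that (ii) implies (i), with $a=5$. If (ii) fails, then $d(k)\le k^{1-\eta}$ for some $0<\eta<1$ and infinitely many $k$. Theorem 3.4 then excludes (i). $\square$

**Remark 3.1.** The prescribed values in (14) may be widened to sufficiently short intervals, so that $\mathcal U$ contains positive definite matrices. Indeed, (15) survives any enlargement of $\mathcal U$. By compactness, the finitely many strict inequalities $\sigma(w_\varphi)<3/\sqrt D$ survive a small one.

**3.1. An application to risk management.** Let $\xi$ be a vector of asset returns with known mean $\mu_0$. By (2), the worst case value-at-risk of a portfolio $x$ is $-\mu_0^Tx+\kappa\sigma(x)$. Theorem 2.2 gives a safe model with LMIs of order $d$ that overstates the margin $\kappa\sigma(x)$ by a factor of at most $\sqrt{k/(d-1)}$.

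For the data of Theorem 3.4, with short positions allowed, every safe $(k^a,k^{1-\eta})$-formulation rejects some pair $(-x,t)$ with $t\ge k^c\sigma(x)$. By the one-sided Chebyshev inequality, the loss on this portfolio exceeds the reserve $-\mu_0^Tx+\kappa t$ with probability at most

$$\frac{\varepsilon}{1-\varepsilon}\,k^{-2c}$$

under every admissible distribution. Thus the model rejects a decision whose risk is polynomially smaller than the permitted level $\varepsilon$.

## 4. DRCCP under entrywise information on a prescribed pattern.

We now ask which patterns permit exact formulations with small LMIs, with no limit on their finite number. For a graph $G$, let $d(G)$ be the least $d$ such that every box set with pattern $G$ has an exact $(N,d)$-formulation for some $N$.

Say that $\mathcal U'$ *simulates* $\mathcal U$ if $\sigma_{\mathcal U}(w)=\sigma_{\mathcal U'}(Tw)$ for some linear map $T$ and all $w$. By substitution, an exact $(N,d)$-formulation for $\mathcal U'$ then gives one for $\mathcal U$.

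**Lemma 4.1.** *For each $d\ge1$, there is a box set of order $24d+1$, all of whose intervals are single points, that has no exact $(N,d)$-formulation for any $N$.*

*Proof.* Put $n=4d$. Take vectors $\zeta_0,\dots,\zeta_n$, and vectors $\zeta'_i$ and $\zeta^\pm_{ie}$ for $0\le i<n$ and $e\in\{0,1\}$. Prescribe the Gram matrix of $(\zeta_{i+e},\zeta'_i,\zeta^+_{ie},\zeta^-_{ie})$ to be that of $(h,h',h+h',h-h')$, where $h,h'$ are orthonormal. Also prescribe $\langle\zeta^+_{ie},\zeta^-_{je}\rangle=0$ for all $i,j,e$.

Then $\zeta^\pm_{ie}=\zeta_{i+e}\pm\zeta'_i$. Adding the orthogonality conditions for $(i,j)$ and $(j,i)$ gives $\langle\zeta_{i+e},\zeta_{j+e}\rangle=\langle\zeta'_i,\zeta'_j\rangle$. So the Gram matrix of $\zeta_0,\dots,\zeta_n$ is Toeplitz with unit diagonal. Every positive semidefinite matrix of this kind occurs, since the $\zeta'_i$ can be copies of the $\zeta_i$ in an orthogonal space.

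By the Carathéodory–Toeplitz theorem, these matrices are the mixtures of the matrices $(\cos((i-j)\theta))_{ij}$. For $w$ supported on $\zeta_0,\dots,\zeta_n$ and satisfying $w_j=w_{n-j}$, we therefore have

$$\sigma(w)=\max_{[-1,1]}|P_w|,\qquad P_w(\cos\theta)=w_{2d}+2\sum_{j=1}^{2d}w_{2d+j}\cos j\theta.$$

The map $(w,t)\mapsto t-P_w$ sends this section of $\{\sigma(w)\le t\}$ onto the cone of polynomials of degree at most $2d$ that are nonnegative on $[-1,1]$. To obtain a given member, take $t$ equal to half its maximum. Averkov [1, Corollary 3] proved that this cone is not a linear image of a set described by finitely many LMIs of order at most $d$. $\square$

**Lemma 4.2.** *Every box set $\mathcal U$ of order $k$ whose intervals are single points is simulated by a box set with a planar pattern on $O(k^4)$ vertices, in which every variance is prescribed to be $1$ or $2$.*

*Proof.* After scaling, assume that $\Sigma\preceq I$ throughout $\mathcal U$. Consider two orthonormal systems $a_1,\dots,a_k$ and $b_1,\dots,b_k$, subject to

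$$\langle a_i,b_j\rangle=\delta_{ij}-\Sigma_{ij}$$

for each ordered pair $(i,j)$ at which $\Sigma_{ij}$ is prescribed. The Gram matrix of the vectors $(a_i-b_i)/\sqrt2$ belongs to $\mathcal U$. Every $\Sigma\in\mathcal U$ arises in this way, because

$$\begin{pmatrix}I&I-\Sigma\\I-\Sigma&I\end{pmatrix}\succeq0.$$

We realize these conditions in the plane. Draw each of the $O(k^2)$ prescribed inner products between different vectors as an edge with its own two ends. Place the ends labeled $a_i$ at height $1$ and those labeled $b_i$ at height $-1$, using pairwise disjoint horizontal and vertical segments. Put one further vertex for each $a_i$ above height $1$, in general position, and join it by straight edges to all ends labeled $a_i$. Do the same below height $-1$ for each $b_i$. Prescribe variance $1$ at all vertices and covariance $1$ on the joining edges. This forces all copies of a vector to be equal.

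There are $O(k^4)$ crossings, each between edges carrying two different members of one orthonormal system. Replace each crossing by a wheel, with one vertex on each of the four half-edges and a center joined to them. Let $h_1,\dots,h_4$ be the rim vectors in cyclic order, and let $h_0$ be the center vector. Prescribe

$$\|h_i\|^2=1,\quad\langle h_i,h_{i+1}\rangle=0,\quad\langle h_0,h_i\rangle=1\quad(1\le i\le4,\ h_5=h_1),\qquad\|h_0\|^2=2.$$

These conditions force $h_0=h_i+h_{i+1}$, and hence $h_1=h_3$ and $h_2=h_4$. Conversely, any two orthonormal vectors extend to a solution. So the planar system has the same solutions $(a_i,b_i)$ as the original one. $\square$

**Theorem 4.3.** *There is an absolute constant $c_0>0$ such that every graph $G$ of treewidth $\tau$ satisfies*

$$c_0\tau^{c_0}\le d(G)\le\tau+2.$$

*In particular, a class of patterns admits exact formulations with LMIs of bounded order for all box sets if and only if it has bounded treewidth.*

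*Proof.* The upper bound is the standard chordal decomposition. We have $\sigma(w)\le t$ if and only if $w^Tz\le t$ whenever

$$\begin{pmatrix}\Sigma&z\\z^T&1\end{pmatrix}\succeq0$$

and $\Sigma$ obeys the bounds in (7). The relevant entries lie on the graph obtained from $G$ by adding a universal vertex. This graph has a chordal supergraph with cliques of size at most $\tau+2$. By Grone et al. [16], a partial matrix on a chordal graph has a positive semidefinite completion if and only if its clique submatrices are positive semidefinite. So the displayed LMI may be replaced by LMIs of order at most $\tau+2$. Lemma 3.1 now gives an exact formulation of that order.

For the lower bound, Lemmas 4.1 and 4.2 give a planar graph $G_d$ on $O(d^4)$ vertices, and a box set with this pattern that has no exact formulation of order $d$. Chekuri and Chuzhoy [8] proved that a graph excluding a planar graph on $n$ vertices as a minor has treewidth $O(n^C)$, for an absolute constant $C$. Thus $G_d$ is a minor of $G$ once $\tau$ exceeds a constant multiple of $d^{4C}$.

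In that case, give all vertices of each branch set the variance of the corresponding vertex of $G_d$. Prescribe the same value as the covariance on the edges inside the branch set, which forces its vectors to be equal. Transfer each edge condition of $G_d$ to one edge representing it. Give the remaining vertices variance $1$, and the remaining edges the redundant interval $[-2,2]$. This box set simulates the one on $G_d$, so $d(G)>d$. Together with $d(G)\ge1$, this proves the lower bound. $\square$

**Example 4.1.** Suppose that covariances in a time series are constrained only up to lag $h$. The pattern has treewidth at most $h$, so LMIs of order $h+2$ suffice for every horizon.

**Example 4.2.** Suppose that the random variables sit on an $n\times n$ grid and that covariances are constrained only between neighbors. The treewidth is $n$ for $n\ge2$. Some bounds therefore require LMIs of order $c_0n^{c_0}$, although each variable has at most four neighbors.

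## 5. Conclusions.

For entrywise covariance information, we have answered the tractability question of [10] in terms of the order of the LMIs. A subpolynomial loss can be guaranteed at polynomial size if and only if the order is $k^{1-o(1)}$. On a class of patterns, exact forms of bounded order exist for all bounds if and only if the treewidth is bounded.

These are worst case statements about formulations valid for all coefficient vectors $w$. They do not bound running time, and they do not exclude methods adapted to one objective or one decision set.

Two questions remain open. First, the exponent $c(a,\eta)$ in Theorem 3.4 is far smaller than the exponent $\eta/2$ given by Theorem 2.2, so the best loss below the threshold is not determined. Second, our data depend on $a$, and we do not know whether the theorem extends to $\exp(k^{\gamma})$ LMIs for some $\gamma>0$.
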